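# Probabilistic Control and the Limits of Majorisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated probabilistic control tilts the closed-loop trajectory density by the exponentiated cost, projects the result onto the feasible densities, and repeats with the new policy as prior. For the information and moment projections this is known to be a majorisation–minimisation scheme for optimal control. We determine how far that property extends among $f$-divergences. A smooth $f$-divergence majorises some objective on every problem if and only if it is a power (Rényi) divergence, or a power divergence of nonnegative order plus a multiple of the moment-projection entropy. The second family yields new objectives. The same condition is necessary and sufficient for the steps of the iteration to vanish on every problem. For most other divergences, including Jensen–Shannon and total variation, we construct a problem with two binary decisions on which the exact iteration, from every full-support prior but one, returns arbitrarily close to each of the four deterministic policies infinitely often. The cause is the normalisation of the desired density, and we indicate how to remove it.

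## 1. Introduction

Probabilistic control, which goes back to Kárný [2], designs a controller by matching the closed-loop trajectory density to a desired density. Lefebvre [1] took as desired density the closed-loop density of a prior policy, tilted by the exponentiated cost and normalised. He treated the measure of proximity as a design choice and solved the information (I), moment (M) and Rényi projections. His main result is that the I-projection majorises the expected cost and the M-projection majorises the risk-seeking exponential cost. Using each solution as the next prior therefore gives a descent method for optimal control. The I-projection iteration also appears in [3].

Other positive results concern the same divergences. Ito and Kashima [4] identified the regularised control problem that a Rényi projection solves. Bhole et al. [5] obtained the associated recursion as a majorisation scheme for both signs of the risk parameter, and Kungurtsev and Russo [6] studied the Tsallis form. Ghosh et al. [7] showed that the optimal policy is a fixed point when an $\alpha$-divergence is paired with a matching power of the return. Global convergence of reward-weighted variants of the M-projection is proved in [8, 9].

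General $f$-divergences are used in neighbouring settings. They serve as proximal terms in [10]. Go et al. [11] use them to project a fixed tilted target, and report good results for Jensen–Shannon. The closest negative results we know concern a prescribed objective: a mismatched projection can converge to a policy of suboptimal return [7], and reducing a state-wise forward relative entropy can make the policy worse [12]. This leaves open whether every divergence minimises an objective of its own, as the I- and M-projections do. This article settles that question in three steps.

1. We prove majorisation for a two-parameter family of divergences, with an explicit objective. Within the family, only the Rényi divergences can guarantee a deterministic and globally optimal limit.
2. For every smooth divergence outside the family we construct a problem on which no objective is majorised and the exact iteration oscillates forever. Proposition 5 states the resulting classification. The counterexamples extend to nonsmooth divergences such as total variation.
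3. For Jensen–Shannon and similar divergences we show that a single decision already produces oscillation, although the projection is then a strictly convex program.

## 2. Background

### 2.1. Notation and model

A *problem* is a controlled Markov chain with finite horizon, finite state and action sets, an initial distribution, and real stage and terminal costs. The available actions may depend on the time and the state. Unreachable states are discarded.

Let $\mathcal P$ be the set of randomised, time-varying Markov policies, and $\mathcal P_+$ the subset with full support. A policy $\pi$ induces a trajectory density $p_\pi$, and $c$ denotes the total cost of a trajectory. Sums without an index run over the trajectories that are possible under a policy in $\mathcal P_+$. The risk-seeking objective and the desired density of [1] are

$$
m(\pi)=-\log \mathbb E_\pi[e^{-c}],\qquad p^*_\rho=p_\rho\,e^{m(\rho)-c}. \tag{1}
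$$

### 2.2. Proximity measures

For convex $f:(0,\infty)\to\mathbb R$, extended to $0$ by its limit, put

$$
\mathbb D_f[p^*\|p]=\sum p^*f(p/p^*).
$$

Adding an affine function to $f$ changes this by a constant. We call $f$ *regular* if it is twice continuously differentiable with $f''>0$. Throughout,

$$
F(v)=f'(e^v).
$$

The *power divergence* of order $\alpha\in\mathbb R$ has the generator $f_\alpha$ determined by $f_\alpha''(r)=r^{-1-\alpha}$ and $f_\alpha(1)=f_\alpha'(1)=0$. For this generator $F$ equals

$$
U_\alpha(v)=\frac{1-e^{-\alpha v}}{\alpha},\qquad U_0(v)=v.
$$

Orders $0$ and $1$ give the I- and M-projection. The Rényi divergence of order $\alpha$ in [1] is an increasing function of $\mathbb D_{f_\alpha}$ and has the same minimisers.

### 2.3. Iterated probabilistic control

For a prior $\rho\in\mathcal P_+$, the projection objective is $G(\pi,\rho)=\mathbb D_f[p^*_\rho\|p_\pi]$. A *run* is a sequence with $\pi^0\in\mathcal P_+$ and

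$$
\pi^{k+1}\in\arg\min_{\pi\in\mathcal P}G(\pi,\pi^k). \tag{2}
$$

**Lemma 1.** *Let $f$ be regular and $\rho\in\mathcal P_+$. Then $G(\cdot,\rho)$ has a minimiser, and every minimiser lies in $\mathcal P_+$.*

The proof is in Appendix A. Runs are thus well defined, and at a minimiser the differential in $\pi$,

$$
\mathrm dG=\sum \mathrm dp_\pi\;F\!\left(\log\frac{p_\pi}{p_\rho}+c-m(\rho)\right), \tag{3}
$$

vanishes. A run *settles* if $\|p_{\pi^{k+1}}-p_{\pi^k}\|_1\to0$. Every convergent run settles.

### 2.4. Majorisation

Following [1, 13], $G$ *majorises* $J:\mathcal P_+\to\mathbb R$ if for each $\rho$ there is $\kappa_\rho>0$ with

$$
J(\pi)-J(\rho)\le\kappa_\rho\big(G(\pi,\rho)-G(\rho,\rho)\big)\quad\text{for all }\pi\in\mathcal P_+. \tag{4}
$$

No regularity or particular form of $J$ is assumed.

A move $\rho\to\pi$ in $\mathcal P_+$ is a *descent step* if $G(\pi,\rho)<G(\rho,\rho)$. A *descent loop* is a nonempty finite chain of descent steps that returns to its start. By (4), each descent step strictly lowers $J$. A descent loop therefore excludes every majorised objective, also after a strictly increasing transformation of the divergence.

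Descent steps can be obtained from curves. Let $\pi(t)$, $t\in[0,1]$, be a $C^1$ curve in $\mathcal P_+$ with

$$
\partial_sG(\pi(s),\pi(t))\big|_{s=t}<0\quad\text{for all }t. \tag{5}
$$

For regular $f$ this derivative is uniformly continuous in $(s,t)$. Any sufficiently fine subdivision of the curve is then a chain of descent steps.

### 2.5. Lotteries

In our examples, to *pay a cost drawn from* a finite distribution means to pass through a random state that carries that cost. An *idle* initial state incurs a fixed cost and offers no decisions.

We repeatedly use one fact from linear algebra. If $g_1,\dots,g_d$ are linearly independent functions on $\mathbb R$, there are $d$ points at which their evaluation matrix is invertible. A signed measure $\nu$ on these points can then be given arbitrary moments $\langle\nu,g_i\rangle=\sum_v\nu(v)g_i(v)$, and it depends linearly on them.

## 3. Divergences that majorise

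Consider generators with

$$
f''(r)=a\,\big(r^{-1-\alpha}+b\,r^{-2}\big),\qquad a>0,\quad b\ge0,\quad \alpha\in\mathbb R. \tag{6}
$$

Up to scale and an affine term, $f=f_\alpha+bf_1$. We call $f$ *admissible* if it has the form (6) with $b=0$ or $\alpha\ge0$.

**Proposition 1.** *Let $f$ be admissible. On every problem $G$ majorises*

$$
J(\pi)=\mathbb E_\pi[U_\alpha(c)]+b\,U_\alpha(m(\pi)), \tag{7}
$$

*and every run settles.*

The proof is in Appendix B.

For $b=0$, the objective is an increasing function of the risk-sensitive cost $-\frac1\alpha\log\mathbb E_\pi[e^{-\alpha c}]$. Descent is known in that case [1, 5], and the argument is related to the $\alpha$-EM algorithm [14]. The case $\alpha=0$ follows by adding the two inequalities of [1].

For $b>0$ and $\alpha\notin\{0,1\}$, adding the inequalities does not work, because their factors $\kappa_\rho$ depend differently on the prior. Composing $m$ with $U_\alpha$ makes the factors agree. It preserves the inequality when $U_\alpha$ is concave, which is why $\alpha\ge0$ is required.

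The additional members of the family retain descent, but lose the other conclusions drawn in [1].

**Proposition 2.** *Let $f$ be admissible with $b>0$ and $\alpha\ne1$. There is a problem with one binary decision for which the following holds.*

1. *If $\alpha<1$, every run converges to the same properly randomised policy, which is the unique minimiser of (7).*
2. *If $\alpha>1$, each deterministic policy attracts an interval of priors, although the two have different values of (7).*

The proof is in Appendix C.

## 4. Divergences that do not majorise

### 4.1. The obstruction

At $\pi=\rho$, the differential (3) is $\sum\mathrm dp\,F(c-m)$. The agent thus acts as if it had disutility $F$ and measured cost from a reference level $m$ that moves with its own policy. We can write

$$
\sum\mathrm dp\;F(c-m)=\mathrm d\,\mathbb E[F(c-m)]+\mathbb E[F'(c-m)]\,\mathrm dm .
$$

If $m$ and the two expectations can be varied independently, this form has no integrating factor, and one expects closed curves satisfying (5). Such curves are known in demand theory as Ville cycles [15]. This motivates the following test.

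**Lemma 2.** *Let $f$ be regular. If the functions $1$, $e^{-v}$, $F(v)$, $F'(v)$ are linearly dependent on $\mathbb R$, then $f$ has the form (6).*

The proof is in Appendix D.

### 4.2. Rotation

A descent loop alone says little about (2), which takes the best step and not an arbitrary descent step. The next result controls the exact iteration globally.

**Proposition 3.** *Let $f$ be regular and not of the form (6). There is a problem of horizon three, with two binary decisions, that has a descent loop and the following property. For every $\pi^0\in\mathcal P_+$ except the uniform policy, no run settles, and all four deterministic policies are accumulation points of every run.*

The proof is in Appendix E.

**Remark 1.** In [1] the iterates are interpreted as increasingly confident beliefs about a deterministic solution. Here they become arbitrarily confident in each candidate in turn. Whatever criterion ranks the four candidates, the run keeps returning to the worst.

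**Remark 2.** The uniform policy is exceptional only because the example is centred there. If one action is duplicated, (3) gives both copies the same ratio $\pi/\rho$. Their total probability follows the original iteration, so the uniform prior of the enlarged problem oscillates.

### 4.3. Overshoot

It remains to treat (6) with $\alpha<0$ and $b>0$. Small steps now descend along (7), but the full projection can step too far.

**Proposition 4.** *Let $f$ have the form (6) with $\alpha<0$ and $b>0$. There is a problem, made of identical rounds with one binary decision each, that has a descent loop. Among the full-support priors that are the same in every round, at most countably many give a run that settles.*

The proof is in Appendix F.

### 4.4. Classification

**Proposition 5.** *For regular $f$ the following are equivalent.*

1. *$f$ is admissible.*
2. *On every problem, $G$ majorises some objective.*
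3. *No problem has a descent loop.*
4. *On every problem, every run settles.*

*Proof.* Proposition 1 gives $1\Rightarrow2$ and $1\Rightarrow4$. Inequality (4) gives $2\Rightarrow3$. If 1 fails, Proposition 3 or Proposition 4 shows that both 3 and 4 fail. ∎

Together with Proposition 2, this leaves the Rényi family as the only regular candidates for an iteration that is guaranteed to find a deterministic optimal policy. Giving up smoothness does not help once continuous states are allowed, as they are in [1].

**Proposition 6.** *Let $f$ be convex, not affine and not admissible, with $|f(r)|\le C(r^d+r^{-d})$ for some $C,d$. There is a finite problem which, after an independent Gaussian terminal cost is added, has a descent loop and a run that does not settle. For total variation, the conclusions of Proposition 3 hold for such a problem.*

The proof is in Appendix G.

**Example 1.** The table applies these results to familiar divergences, with $b>0$.

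| Divergence | $f''(r)$, up to a factor | Outcome |
|---|---|---|
| Rényi of order $\alpha$ | $r^{-1-\alpha}$ | majorises (7) with $b=0$ |
| Jeffreys (I plus M) | $r^{-1}+r^{-2}$ | majorises $\mathbb E[c]+m$ |
| Squared Hellinger plus M | $r^{-3/2}+br^{-2}$ | majorises (7) with $\alpha=\frac12$ |
| Squared Hellinger plus I | $r^{-3/2}+br^{-1}$ | rotation |
| Pearson $\chi^2$ plus M | $1+br^{-2}$ | overshoot |
| Jensen–Shannon | $r^{-1}(1+r)^{-1}$ | rotation |
| Triangular discrimination | $(1+r)^{-3}$ | rotation |
| Total variation | not smooth | rotation |

Any multiple of the M-projection entropy may be added to the squared Hellinger distance. An arbitrarily small multiple of the I-projection entropy destroys majorisation.

## 5. Convex projections and algorithms

### 5.1. A single decision

In Proposition 3 the second decision does not see the cost already incurred, and the feasible densities form a nonconvex set. Under a stronger independence condition, oscillation needs neither feature.

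**Proposition 7.** *Let $f$ be regular with $F\in C^3$, and let $1,e^{-v},F,F',F'',F'''$ be linearly independent. There is a problem with one decision among four actions, and a nonempty open set of priors, from which the run does not settle and accumulates at all four deterministic policies.*

The proof is in Appendix H.

If the six functions are dependent, then $F$ solves a linear differential equation with constant coefficients and extends to an entire function. For Jensen–Shannon, $F'(v)\propto1/(1+e^v)$ has complex poles, so the proposition applies. The same holds for triangular discrimination. Allowing history-dependent policies therefore cannot restore convergence for these divergences.

### 5.2. Towards algorithms

1. Damping does not cure rotation. Suppose the projected policy $\pi$ is replaced by the normalisation of $\rho^{1-t}\pi^t$, for a fixed $t\in(0,1]$. This only rescales the constants $\gamma_i$ in (E.4), so the conclusion of Proposition 3 is unchanged.
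2. Omitting the normalisation in (1) restores majorisation for every regular $f$. Put $G^\circ(\pi,\rho)=\sum p_\rho e^{-c}f(p_\pi e^c/p_\rho)$. Convexity of $f$ gives
$$
G^\circ(\pi,\rho)-G^\circ(\rho,\rho)\ge\mathbb E_\pi[F(c)]-\mathbb E_\rho[F(c)].
$$
The divergence then selects the fixed disutility $F$, in the spirit of the pairings in [7, 10]. For power divergences, $G^\circ$ and $G$ have the same minimisers. This explains why the normalisation is harmless in [1].

## 6. Conclusion

With the desired density of [1], the majorisation principle extends to the admissible family and to no other regular $f$-divergence. Outside that family, the exact iteration can oscillate forever on a finite problem without any function approximation.

For admissible divergences we proved that the objective converges and the steps vanish; we did not prove convergence of the policies on every problem. The rotating examples are built from small perturbations of a lottery, so they do not quantify the possible loss of performance. Proximity measures that are not increasing functions of an $f$-divergence remain to be studied.

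## References

[1] T. Lefebvre, Probabilistic control and majorisation of optimal control, Systems & Control Letters 190 (2024) 105837. arXiv:2205.03279.

[2] M. Kárný, Towards fully probabilistic control design, Automatica 32 (1996) 1719–1722.

[3] K. Rawlik, M. Toussaint, S. Vijayakumar, On stochastic optimal control and reinforcement learning by approximate inference, Robotics: Science and Systems, 2012.

[4] K. Ito, K. Kashima, Risk-sensitive control as inference with Rényi divergence, NeurIPS, 2024. arXiv:2411.01827.

[5] A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, T. Lefebvre, Unifying entropy regularization in optimal control: from and back to classical objectives via iterated soft policies and path integral solutions, arXiv:2512.06109.

[6] V. Kungurtsev, G. Russo, Towards Tsallis fully probabilistic design, arXiv:2602.23892.

[7] D. Ghosh, M. C. Machado, N. Le Roux, An operator view of policy gradient methods, NeurIPS, 2020. arXiv:2006.11266.

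[8] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava, J. Schmidhuber, Reward-weighted regression converges to a global optimum, arXiv:2107.09088.

[9] M. Brun, X. A. Sun, On the convergence of success conditioning for policy optimization, arXiv:2610.03642.

[10] B. Belousov, J. Peters, f-Divergence constrained policy improvement, arXiv:1801.00056.

[11] D. Go, T. Korbak, G. Kruszewski, J. Rozen, N. Ryu, M. Dymetman, Aligning language models with preferences through f-divergence minimization, ICML, 2023. arXiv:2302.08215.

[12] A. Chan et al., Greedification operators for policy optimization: investigating forward and reverse KL divergences, arXiv:2107.08285.

[13] K. Lange, MM Optimization Algorithms, SIAM, 2016.

[14] Y. Matsuyama, The α-EM algorithm: surrogate likelihood maximization using α-logarithmic information measures, IEEE Transactions on Information Theory 49 (2003) 692–706.

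[15] L. Hurwicz, M. K. Richter, Ville axioms and consumer theory, Econometrica 47 (1979) 603–619.

[16] J. P. Bailey, G. Piliouras, Multiplicative weights update in zero-sum games, ACM Conference on Economics and Computation, 2018.

[17] J. Hofbauer, K. Sigmund, Evolutionary Games and Population Dynamics, Cambridge University Press, 1998.

## Appendix A. Proof of Lemma 1

The function $G(\cdot,\rho)$ is lower semicontinuous on the compact set $\mathcal P$ and finite at $\rho$. It therefore has a minimiser $\pi$ with finite value.

Suppose $\pi\notin\mathcal P_+$. Then $f(0)$ is finite. Let $t$ be the earliest time at which some $\pi_t(u|x)=0$, so that $x$ is reached at time $t$ with probability $P>0$. Shift probability at $(t,x)$ to $u$ from an action $u'$ with $\pi_t(u'|x)>0$. The one-sided derivative of $G$ is

$$
P\Big(f'(0+)-\mathbb E_\pi\big[f'(p_\pi/p_\rho^*)\,\big|\,x_t=x,\,u_t=u'\big]\Big).
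$$

It is negative, possibly $-\infty$, because $f'$ is strictly increasing. This contradicts minimality. ∎

## Appendix B. Proof of Proposition 1

We may take $f=f_\alpha+bf_1$. Write $G=G_\alpha+bG_1$ accordingly. For $s,t>0$,

$$
f_\alpha(st)=f_\alpha(s)+s(t-1)f_\alpha'(s)+s^{1-\alpha}f_\alpha(t).
$$

Indeed, both sides have the same second derivative in $t$, and they agree to first order at $t=1$. Substitute $s=e^{c-m(\rho)}$ and $t=p_\pi/p_\rho$, multiply by $p^*_\rho$, and sum. The function $U_\alpha(c-m(\rho))$ differs from $e^{\alpha m(\rho)}U_\alpha(c)$ by a constant, so

$$
e^{-\alpha m(\rho)}\big(G_\alpha(\pi,\rho)-G_\alpha(\rho,\rho)\big)
=\mathbb E_\pi[U_\alpha(c)]-\mathbb E_\rho[U_\alpha(c)]+W(\pi,\rho), \tag{B.1}
$$

where $W(\pi,\rho)=\sum p_\rho e^{-\alpha c}f_\alpha(p_\pi/p_\rho)\ge0$.

For the second term, the expectation–maximisation identity used in [1] gives

$$
G_1(\pi,\rho)-G_1(\rho,\rho)=m(\pi)-m(\rho)+\sum p_\rho^*\log\frac{p_\rho^*}{p^*_\pi}\ge m(\pi)-m(\rho).
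$$

If $b>0$, then $\alpha\ge0$ and $U_\alpha$ is concave. Hence

$$
e^{-\alpha m(\rho)}\big(G_1(\pi,\rho)-G_1(\rho,\rho)\big)\ge U_\alpha(m(\pi))-U_\alpha(m(\rho)). \tag{B.2}
$$

Adding $b$ times (B.2) to (B.1) yields

$$
e^{-\alpha m(\rho)}\big(G(\pi,\rho)-G(\rho,\rho)\big)\ge J(\pi)-J(\rho)+W(\pi,\rho),
$$

which proves (4).

Along a run the left side is nonpositive. Since $J$ is bounded, $\sum_kW(\pi^{k+1},\pi^k)<\infty$. For each $\tau\in(0,1)$, strict convexity gives a constant $C_\tau$ with $|t-1|\le\tau+C_\tau f_\alpha(t)$ for all $t>0$. The factor $e^{-\alpha c}$ is bounded away from zero. Therefore $\limsup_k\|p_{\pi^{k+1}}-p_{\pi^k}\|_1\le\tau$ for every $\tau$, and the run settles. ∎

## Appendix C. Proof of Proposition 2

We first record a fact that is also needed in Appendix F.

**Lemma 3.** *Let $\Phi:(-1,1)\to(-1,1)$ be continuous, and let $\Phi(n)-n$ have the sign of $n^*-n$ for some $n^*\in(-1,1)$. An orbit of $\Phi$ whose steps tend to zero converges to $n^*$.*

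*Proof.* A step that crosses $n^*$ ends within its own length of $n^*$, and no other step increases the distance to $n^*$. This proves the claim if there are infinitely many crossings. Otherwise the orbit is eventually monotone towards $n^*$. Its limit is an interior fixed point and so equals $n^*$. ∎

Since $\alpha\ne1$, the functions $1,e^{-v},U_\alpha$ are independent. Choose three points as in Section 2.5, and let $\mu$ be uniform on them. The span of the three functions is translation invariant, so we may shift the points to obtain $\langle\mu,e^{-v}\rangle=1$. For $n^*\in(-1,1)$, define $\nu$ by

$$
\langle\nu,1\rangle=0,\qquad\langle\nu,e^{-v}\rangle=1,\qquad\langle\nu,U_\alpha\rangle=b(1+\epsilon n^*)^{\alpha-1}.
$$

Fix $\epsilon>0$ so small that $\mu\pm\epsilon\nu$ are probability distributions for every $n^*$. Action $s=\pm1$ pays a cost drawn from $\mu+\epsilon s\nu$. If a policy has mean action $n$, then $m=-\log(1+\epsilon n)$ and

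$$
J'(n)=\epsilon b\big((1+\epsilon n^*)^{\alpha-1}-(1+\epsilon n)^{\alpha-1}\big).
$$

This has the sign of $(1-\alpha)(n-n^*)$.

As a function of the mean action of $\pi$, $G$ has positive second derivative. By Lemma 1 and the implicit function theorem, its minimiser is a continuous function $\Phi(n)$ of the prior mean $n$. By (4), its derivative at the prior is a positive multiple of $J'(n)$. Thus $\Phi(n)-n$ has the sign of $-J'(n)$.

If $\alpha<1$, then $n^*$ uniquely minimises $J$, and every run converges to it by Proposition 1 and Lemma 3.

If $\alpha>1$, every run with $n^0\ne n^*$ moves monotonically away from $n^*$. There is no other interior fixed point, so it converges to $\operatorname{sign}(n^0-n^*)$. Finally, $J(1)-J(-1)$ is strictly increasing in $n^*$, so $n^*$ can be chosen to make it nonzero. ∎

## Appendix D. Proof of Lemma 2

If the dependence does not involve $F'$, then $F'$ is a positive multiple of $e^{-v}$.

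Otherwise $F'=-\alpha F+k_0+k_1e^{-v}$ for some constants. Then $F'$ is differentiable and $F''=-\alpha F'-k_1e^{-v}$. For $\alpha=1$ this gives $F'=(k_2-k_1v)e^{-v}$, and $F'>0$ forces $k_1=0$. For $\alpha\ne1$ it gives $F'=k_2e^{-\alpha v}+k_3e^{-v}$. Each exponential dominates at one end of the line, so $k_2,k_3\ge0$.

Since $F'(\log r)=rf''(r)$, we obtain (6). A pure multiple of $e^{-v}$ corresponds to $\alpha=1$ and $b=0$. ∎

## Appendix E. Proof of Proposition 3

**Step 1: the problem.** By Lemma 2, the functions $1,e^{-v},F,F'$ are independent. Choose four points as in Section 2.5, let $\mu$ be uniform on them, and put $w=\langle\mu,e^{-v}\rangle$. The problem depends on two signed measures $\nu_1,\nu_2$ of total mass zero on these points, and on numbers $q,c_0,d_\pm,\kappa,\epsilon$.

- With probability $1-2q$ the chain starts idle, with cost $c_0$. Otherwise it starts in state $\mathsf A$, where an action $s=\pm1$ is chosen.
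- With probability $\frac12$ it then pays a cost drawn from $\mu+\epsilon s\nu_1$ and stops.
- For each $\sigma=\pm1$, with probability $\frac14(1+\epsilon\kappa s\sigma)$ it instead pays $d_\sigma$ and moves to state $\mathsf B$.
- In $\mathsf B$ an action $s'=\pm1$ is chosen, and a terminal cost is drawn from $\mu+\epsilon s'\nu_2$.

Define $h_0(t)=\langle\mu,F(t+\cdot)\rangle$ and $h_i(t)=\langle\nu_i,F(t+\cdot)\rangle$ for $i=1,2$. Put

$$
\begin{aligned}
H_0(t)&=\tfrac12\textstyle\sum_\sigma h_0(t+d_\sigma), &H_1(t)&=\tfrac\kappa2\textstyle\sum_\sigma\sigma h_0(t+d_\sigma),\\
H_2(t)&=\tfrac12\textstyle\sum_\sigma h_2(t+d_\sigma), &H_3(t)&=\tfrac\kappa2\textstyle\sum_\sigma\sigma h_2(t+d_\sigma).
\end{aligned}
$$

We choose the parameters in the following order. Moments refer to $(1,e^{-v},F,F')$.

1. Give $\nu_2$ the moments $(0,-1,0,1)$, so that $h_2(0)=0$ and $h_2'(0)=1$.
2. Choose $d_-<0<d_+$ near zero with $h_2(d_+)=-h_2(d_-)=:\theta>0$ and $h_2'(d_\pm)>0$. Then $H_2(0)=0$ and $\ell:=H_2'(0)>0$. Put $\omega_0=\frac12\sum_\sigma e^{-d_\sigma}$ and $\omega_1=\frac12\sum_\sigma\sigma e^{-d_\sigma}$.
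3. Choose $q\in(0,\frac12)$ small and then $c_0$, so that $(1-2q)e^{-c_0}+qw(1+\omega_0)=1$.
4. Put $\gamma=\ell q\omega_0/3$ and $\kappa=5\gamma/\theta$. Then $H_3(0)=5\gamma$.
5. Give $\nu_1$ the moments $\big(0,\,-3\omega_0-\kappa\omega_1w,\,-H_1(0),\,\ell/3-H_1'(0)\big)$. Then $h_1+H_1$ has value $0$ and derivative $\ell/3$ at zero.

None of these choices depends on $\epsilon$. All transition probabilities are valid for small $\epsilon>0$.

**Step 2: the derivative of $G$.** Let $n,\hat n\in(-1,1)^2$ be the mean actions at $(\mathsf A,\mathsf B)$ under $\rho$ and $\pi$. Write $|\cdot|$ for the maximum norm, and put $y=-m(\rho)$. The choices above give

$$
e^y=1-\epsilon q\omega_0(3n_1+n_2)-\epsilon^2q\kappa\omega_1n_1n_2,
$$

and hence

$$
\ell y=-3\gamma\epsilon(3n_1+n_2)+O(\epsilon^2|n|). \tag{E.1}
$$

Let $\lambda_s$ and $\lambda'_{s'}$ be the values of $\log(\pi/\rho)$ at $\mathsf A$ and $\mathsf B$. Put

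$$
\Delta=\tfrac12(\lambda_+-\lambda_-,\ \lambda'_+-\lambda'_-)=\operatorname{artanh}\hat n-\operatorname{artanh}n .
$$

At each state the two log-ratios have opposite signs or both vanish. Thus each is at most $2|\Delta|$ in modulus. Also $|\hat n-n|\le|\Delta|$.

Conditionally on the actions, the averages of $F$ in (3) over the stopping and the continuing trajectories are

$$
\begin{aligned}
L_s&=(h_0+\epsilon sh_1)(y+\lambda_s),\\
L_{ss'}&=(H_0+\epsilon sH_1+\epsilon s'H_2+\epsilon^2ss'H_3)(y+\lambda_s+\lambda'_{s'}).
\end{aligned}
$$

Therefore

$$
\begin{aligned}
\frac1q\frac{\partial G}{\partial\hat n_1}&=\sum_s\frac s2\Big(L_s+\sum_{s'}\pi(s'|\mathsf B)L_{ss'}\Big),\\
\frac1q\frac{\partial G}{\partial\hat n_2}&=\sum_{s'}\frac{s'}2\sum_s\pi(s|\mathsf A)L_{ss'}.
\end{aligned} \tag{E.2}
$$

Let $C$ bound the absolute total cost. If $\Delta_i>C$, every argument of $F$ in a term of the $i$th equation with a plus sign exceeds every argument in the corresponding term with a minus sign. The derivative is then positive. Likewise it is negative if $\Delta_i<-C$. Every minimiser thus has $|\Delta|\le C$.

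All estimates below are as $\epsilon\to0$, uniformly in $n$ and in $|\Delta|\le C$. The functions $h_i,H_i$ are $C^1$, and their arguments stay in a fixed compact interval. The terms of the first equation in (E.2) are as follows.

- By the mean value theorem, $h_0$ and $H_0$ contribute $g_1\Delta_1$. The coefficient $g_1$ is bounded below by a positive constant. It tends to $\bar g_1=h_0'(0)+H_0'(0)$ as $y,\Delta\to0$.
- $h_1$ and $H_1$ contribute $\epsilon(h_1+H_1)(y)+O(\epsilon|\Delta|)$, where $(h_1+H_1)(y)=\ell y/3+o(\epsilon)|n|$.
- $H_2$ enters as a difference between $s=1$ and $s=-1$, and contributes $O(\epsilon|\Delta|)$.
- $H_3$ contributes $\epsilon^2\big(5\gamma n_2+O(|y|+|\Delta|)\big)$.

In the second equation, $H_0$ similarly contributes $g_2\Delta_2$, with $\bar g_2=H_0'(0)$. The term $H_1$ contributes $O(\epsilon|\Delta|)$. The leading contributions of $H_2$ and $H_3$ are $\epsilon\ell y$ and $5\gamma\epsilon^2n_1$, with the same errors as above. Substituting (E.1) gives

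$$
\frac1q\frac{\partial G}{\partial\hat n_i}=g_i\Delta_i-\gamma\epsilon^2(\mathrm Mn)_i+O(\epsilon|\Delta|)+o(\epsilon^2)|n|,
\qquad \mathrm M=\begin{pmatrix}3&-4\\4&3\end{pmatrix}. \tag{E.3}
$$

**Step 3: a descent loop.** Along the circle $n(t)=\frac12(\cos t,\sin t)$ we have $\dot n^\top\mathrm Mn=1$. Setting $\Delta=0$ in (E.3) shows that (5) holds for small $\epsilon$. The circle therefore yields a descent loop.

**Step 4: the iteration.** At a minimiser the left side of (E.3) vanishes. This first gives $|\Delta|=O(\epsilon^2|n|)$, and consequently $g_i=\bar g_i+o(1)$. Fix $\epsilon$ small enough, and put $\gamma_i=\gamma\epsilon^2/\bar g_i>0$. With $z^k=\operatorname{artanh}n^k$, every run satisfies

$$
z_i^{k+1}=z^k_i+\gamma_i\big((\mathrm Mn^k)_i+r_i^k\big),\qquad|r^k|\le\tfrac1{10}|n^k|. \tag{E.4}
$$

We use a convex energy of the kind employed for multiplicative weights in [16], namely $V(z)=\sum_i\gamma_i^{-1}\log\cosh z_i$. Convexity gives

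$$
V(z^{k+1})-V(z^k)\ge(n^k)^\top(\mathrm Mn^k+r^k)\ge2|n^k|^2 .
$$

If $n^0\ne0$, then $V(z^k)\ge V(z^0)>0$, so $|n^k|$ is bounded away from zero. It follows that $V(z^k)\to\infty$ and $|z^k|\to\infty$. The steps of $z^k$ are bounded by some constant $D$.

Equation (E.4) also gives, for either sign,

$$
\begin{aligned}
\pm n_1^k\ge0.9&\ \Longrightarrow\ \pm(z_2^{k+1}-z_2^k)\ge\gamma_2/2,\\
\pm n_2^k\ge0.9&\ \Longrightarrow\ \pm(z_1^{k+1}-z_1^k)\le-\gamma_1/2.
\end{aligned} \tag{E.5}
$$

Partition the punctured plane into the quadrant $\{z_1>0,\ z_2\ge0\}$ and its three quarter-turns. For large $k$, whenever one coordinate is within $D$ of zero, the other is large. By (E.5), changes of quadrant are then counterclockwise only.

The run cannot remain in the first quadrant forever. If it did, then for large $k$ the coordinate $z_2$ would increase by at least $\gamma_2/2$ whenever $z_2\le\operatorname{artanh}(0.9)+D$. Eventually $n_2\ge0.9$ would hold permanently, and $z_1$ would tend to $-\infty$, a contradiction. The other quadrants are treated in the same way.

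The polar angle of $z^k$ therefore tends to $+\infty$. Its increments tend to zero, because the steps are bounded and $|z^k|\to\infty$. Each diagonal direction is thus approached along a subsequence, and $n^k$ accumulates at all four points $(\pm1,\pm1)$.

At each late entry into the first quadrant, $z_2$ moves across zero by at least $\gamma_2/2$. Then $n_2$ changes by at least $\tanh(\gamma_2/4)$. State $\mathsf B$ is reached with probability $q$ under every policy, so $\|p_{\pi^{k+1}}-p_{\pi^k}\|_1\ge q\tanh(\gamma_2/4)$ infinitely often. ∎

## Appendix F. Proof of Proposition 4

**Step 1: the problem.** Put $\beta=-\alpha>0$ and take $f=f_\alpha+bf_1$. Choose three points for the functions $1,e^{-v},e^{\beta v}$. Shift them so that the uniform distribution $\mu$ has $\langle\mu,e^{-v}\rangle=1$. By Jensen's inequality, $\Lambda:=\langle\mu,e^{\beta v}\rangle>1$. For small $\epsilon>0$, put $\delta=\beta\epsilon/(2+2\beta)$ and give $\nu$ the moments $(0,\epsilon,\Lambda\delta)$.

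With probability $1-q$ the chain is idle, with cost $c_0$. Otherwise it plays $N$ rounds. Each round has a single decision state, in which action $s=\pm1$ pays a fresh cost drawn from $\mu+s\nu$. Define $q$ by

$$
q^{1+\beta}\Lambda^N=2b(1+\beta),
$$

so that $q<1$ for large $N$. The number $\eta=(1-q)e^{-c_0}/q$ can be given any positive value through $c_0$. We will fix $\epsilon$, then $N$, then $\eta$.

Let the prior have mean action $n$ in every round, and let $\pi$ have mean action $\theta_t$ in round $t$. Put $Z=\eta+(1+\epsilon n)^N$, so that $e^{-m(\rho)}=qZ$. With $r_s=(1+s\theta)/(1+sn)$, define

$$
X(\theta)=\sum_s\frac{1+sn}2(1+s\delta)r_s^{1+\beta},\qquad
Y(\theta)=-\sum_s\frac{1+sn}2(1+s\epsilon)\log r_s .
$$

Up to affine terms, $f(r)=r^{1+\beta}/(\beta(1+\beta))-b\log r$. By independence of the rounds, and up to a function of $n$ alone,

$$
\frac Gb=\frac2\beta Z^\beta\prod_tX(\theta_t)+\frac{(1+\epsilon n)^{N-1}}Z\sum_tY(\theta_t). \tag{F.1}
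$$

**Step 2: symmetry is preserved.** We have $X'=(1+\beta)S$ and $Y'=-R$, where

$$
S(\theta)=\sum_s\frac s2(1+s\delta)r_s^\beta,\qquad R(\theta)=\sum_s\frac s2\,\frac{1+s\epsilon}{r_s}.
$$

At a minimiser, for every $t$,

$$
\frac\epsilon\delta Z^{1+\beta}\Big(\prod_jX(\theta_j)\Big)\frac{S(\theta_t)}{X(\theta_t)}=(1+\epsilon n)^{N-1}R(\theta_t). \tag{F.2}
$$

So $S(\theta_t)$ and $R(\theta_t)$ have the same sign. Now $S\le0$ forces $r_+<r_-$, whereas $R\le0$ forces $r_+>r_-$. Both are therefore positive, which confines $\theta_t$ to the interval where

$$
\Big(\frac{1-\delta}{1+\delta}\Big)^{1/\beta}<\frac{r_+}{r_-}<\frac{1+\epsilon}{1-\epsilon}.
$$

Since $1$ lies between $r_+$ and $r_-$, on this interval $r_\pm=1+O(\epsilon)$, uniformly in $n$. Consequently $X=1+O(\epsilon)$, $S=O(\epsilon)$ and

$$
S'=\beta\sum_s\frac{(1+s\delta)r_s^{\beta-1}}{2(1+sn)}\ge\frac\beta2-O(\epsilon).
$$

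Fix $\epsilon$, independently of $N$ and $n$, so small that $\mu\pm\nu$ are distributions and $XS'>(1+\beta)S^2$ on the interval. Then $S/X$ is strictly increasing there, while $R$ is decreasing. By (F.2), all the $\theta_t$ are equal.

On the diagonal $\theta_t=\theta$, the function (F.1) has positive second derivative in $\theta$. The minimiser is thus unique. By the implicit function theorem it is a real analytic function $\theta=\Phi(n)$.

**Step 3: the fixed point repels.** Let $\Psi(\theta,n)$ be the logarithm of the ratio of the left to the right side of (F.2), on the diagonal. It has the sign of the derivative of $G$ in $\theta$. At $\theta=n$ we have $X=1+\delta n$, $S=\delta$ and $R=\epsilon$. Hence

$$
\psi(n):=\Psi(n,n)=(1+\beta)\log Z+(N-1)\log\frac{1+\delta n}{1+\epsilon n},
$$

and $\Phi(n)-n$ has the sign of $-\psi(n)$. At a zero $n^*$ of $\psi$, differentiating $\Psi(\Phi(n),n)=0$ gives

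$$
\Phi'(n^*)=1-\frac{\psi'(n^*)}{\partial_\theta\Psi(n^*,n^*)} .
$$

The formulas for $\psi$ and $\Psi$ extend smoothly to $\eta=0$. There

$$
\psi(n)=(N-1)\log(1+\delta n)+(\beta N+1)\log(1+\epsilon n),
$$

which has positive derivative on $[-1,1]$ and vanishes at $0$. Moreover,

$$
\frac{\psi'(0)}{\partial_\theta\Psi(0,0)}
=\frac{(N-1)\delta+(\beta N+1)\epsilon}{(N-1)(1+\beta)\delta+\beta/\delta+1/\epsilon}
\ \xrightarrow[N\to\infty]{}\ \frac{3+2\beta}{1+\beta}>2 .
$$

Fix $N$ so that this ratio exceeds $2$ and $q<1$. By continuity, for small $\eta>0$ the function $\psi$ is still increasing, has a unique zero $n^*\in(-1,1)$, and $\Phi'(n^*)<-1$.

**Step 4: consequences.** If a run settles, the steps of $n^k$ tend to zero, so $n^k\to n^*$ by Lemma 3. Since $|\Phi'(n^*)|>1$, this requires $n^k=n^*$ for some finite $k$. A nonconstant analytic map has countable fibres, so at most countably many initial values have this property.

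Finally, take $n$ slightly above $n^*$. Then $n\to\Phi(n)\to\Phi^2(n)$ are descent steps, and $\Phi^2(n)>n$. On $[n,\Phi^2(n)]$ we have $\psi>0$, so the segment from $\Phi^2(n)$ down to $n$ satisfies (5). This closes a descent loop. ∎

## Appendix G. Proof of Proposition 6

Append to the terminal state an independent variable $\zeta\sim\mathcal N(\frac12,1)$, and add it to the cost. Since $\mathbb E[e^{-\zeta}]=1$, the function $m$ is unchanged. The projection objective of the enlarged problem equals that of the finite problem with generator

$$
\tilde f(r)=\mathbb E\big[e^{-\zeta}f(re^\zeta)\big].
$$

Define $F$ using the right derivative of $f$. It is nondecreasing and not constant. By convexity and the bound on $f$, it grows at most exponentially. Therefore $\tilde F(v)=\mathbb E[F(v+\zeta)]$ is smooth. Its derivative is a Gaussian convolution of the nonzero positive measure $\mathrm dF$, so $\tilde f$ is regular.

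This convolution sends each $U_\alpha$ to a positive multiple of $U_\alpha$ plus a constant. Up to null sets, it is injective on functions of exponential growth. Indeed, $\mathbb E[g(v+\zeta)]\equiv0$ says that the two-sided Laplace transform of $g(t)e^{-t^2/2}$ vanishes.

If $\tilde f$ were admissible, $F$ would therefore equal $a'(U_\alpha+b'U_1)$ plus a constant almost everywhere. Here $\alpha$ is unchanged, $a'>0$, and $b'$ is a positive multiple of $b$. Integrating would show that $f$ is admissible, contrary to assumption. So Proposition 3 or Proposition 4 applies to $\tilde f$.

For total variation, $\tilde F'$ is a multiple of a Gaussian density. Then $\tilde f$ is not of the form (6), and Proposition 3 applies. ∎

## Appendix H. Proof of Proposition 7

**Step 1: the problem.** Index the actions by $j=1,\dots,4$, cyclically. Put $(\sigma_1,\sigma_2,\sigma_3,\sigma_4)=(-2,-1,2,1)$ and

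$$
\begin{aligned}
P_1(\sigma)&=-\sigma^3+3\sigma, &P_2(\sigma)&=-\sigma^3-3\sigma-3,\\
P_3(\sigma)&=\sigma^3-3\sigma, &P_4(\sigma)&=\sigma^3+3\sigma-3 .
\end{aligned}
$$

The differences $P_{j+1}-P_j$ are $-6\sigma-3$, $2\sigma^3+3$, $6\sigma-3$ and $3-2\sigma^3$. Hence

$$
\begin{gathered}
P_{j+1}-P_j\ge1\ \text{ between }\sigma_j\text{ and }\sigma_{j+1},\\
P_1+P_3=0,\qquad P_2+P_4=-6,\qquad P_j(\sigma_j)\ge1 .
\end{gathered} \tag{H.1}
$$

Choose six points for the six independent functions, and let $\mu$ be uniform on them. The chain starts in the decision state with probability $q$ and is otherwise idle with cost $c_0$. Choose $q$ and $c_0$ so that $q\langle\mu,e^{-v}\rangle+(1-q)e^{-c_0}=1$. Action $j$ pays a cost drawn from $\mu+\nu_j$, where

$$
\langle\nu_j,1\rangle=0,\qquad\langle\nu_j,e^{-v}\rangle=\frac{\epsilon\sigma_j}q,\qquad
\langle\nu_j,F^{(i)}\rangle=-\epsilon^{4-i}P_j^{(i)}(0)\quad(0\le i\le3).
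$$

Thus $\nu_j=O(\epsilon)$, and $\mu+\nu_j$ is a distribution for small $\epsilon$. For a prior $\rho$ put $\sigma=\sum_j\rho_j\sigma_j$. Then $y=-m(\rho)=\log(1+\epsilon\sigma)$.

**Step 2: the update.** Let $h_0(t)=\langle\mu,F(t+\cdot)\rangle$ and $h_j(t)=\langle\nu_j,F(t+\cdot)\rangle$. By (3), the projected policy is $\Phi(\rho)_j=\rho_je^{\lambda_j}$, where

$$
(h_0+h_j)(y+\lambda_j)\ \text{ is independent of }j,\qquad\sum_j\rho_je^{\lambda_j}=1. \tag{H.2}
$$

Each $h_0+h_j$ is a continuous increasing bijection from $\mathbb R$ onto the range of $F$. So (H.2) has a unique solution for every $\rho$ in the closed simplex.

If $C$ bounds the moduli of the six points, monotonicity of $F$ gives $|\lambda_i-\lambda_j|\le2C$. Also $\min_j\lambda_j\le0\le\max_j\lambda_j$. The solution is thus bounded, and by uniqueness it is continuous in $\rho$.

Since $h_0'>0$ and $h_j=O(\epsilon)$ on compact sets, (H.2) gives $\lambda_j=O(\epsilon)$. For $t=O(\epsilon)$, Taylor's theorem gives

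$$
h_j(t)=-\epsilon^4P_j(t/\epsilon)+o(\epsilon^4).
$$

Substituting in (H.2) improves the bound to $\lambda_j=O(\epsilon^4)$. Uniformly on the simplex, we then have

$$
\lambda_j-\lambda_i=\frac{\epsilon^4}{h_0'(0)}\big(P_j(\sigma)-P_i(\sigma)+o(1)\big).
$$

At vertex $j$ we have $\lambda_j=0$. By (H.1), we can therefore fix $\epsilon$ so that

- (a) $\lambda_{j+1}-\lambda_j$ is bounded below by a positive constant on the edge from vertex $j$ to vertex $j+1$;
- (b) $\lambda_1+\lambda_3<0$ and $\lambda_2+\lambda_4<0$ at every vertex.

**Step 3: the four edges attract.** This is the average Lyapunov function argument for heteroclinic cycles [17]. The four edges in (a) form the invariant set $\Gamma=\{\rho_1\rho_3=\rho_2\rho_4=0\}$.

By (a), an orbit in $\Gamma$ spends a uniformly bounded number of steps outside any fixed neighbourhood of the vertices. By (b), there is then an integer $K$ such that the sums of $\lambda_1+\lambda_3$ and of $\lambda_2+\lambda_4$ over $K$ steps are at most $-2$, from every starting point in $\Gamma$. By continuity and compactness, both sums are at most $-1$ on

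$$
\mathcal O=\{\rho_1\rho_3<\delta,\ \rho_2\rho_4<\delta\}
$$

for some $\delta>0$. These sums are the logarithmic changes of the two products. Hence $\Phi^K$ maps $\mathcal O$ into itself and contracts both products by a factor of at most $e^{-1}$. Since the $\lambda_j$ are bounded, both products tend to zero along the whole run. The set $\Omega$ of accumulation points of a run from $\mathcal O\cap\mathcal P_+$ therefore lies in $\Gamma$.

**Step 4: all vertices are approached.** The set $\Omega$ is nonempty, closed and forward invariant. By (a) it contains a vertex $j$. Choose $\tau\in(0,1)$ so that $\lambda_{j+1}$ is bounded below by a positive constant on $\{\rho_j\ge1-\tau\}$.

The run enters this set infinitely often. It cannot stay there, because its positive coordinate $\rho_{j+1}$ would grow geometrically. Passing to a limit along the exits gives $\rho\in\Omega$ with

$$
\rho_j\ge1-\tau\ge\Phi(\rho)_j .
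$$

This point is not a vertex. It is not on the edge from $j-1$ to $j$ either, since $\rho_j$ strictly increases there. It thus lies inside the edge from $j$ to $j+1$, and its forward orbit converges to vertex $j+1$. By induction, $\Omega$ contains all four vertices.

Finally, $\Omega$ contains a point with $\Phi(\rho)\ne\rho$. By continuity of $\Phi$, the run does not settle. ∎
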